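# Kernel Eigenvalues Can Bracket the Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curves of kernel methods are usually predicted by formulas that involve only the eigenvalues of the kernel. These go back to two approximations of Sollich (1999) for Gaussian process regression, an upper one $\varepsilon_{\rm UC}$ and a lower one $\varepsilon_{\rm LC}$. The second is the matched case of today's "replica" formula. In simulations with stationary kernels and uniform inputs, the true curve $\varepsilon$ lies between the two. We determine whether it must.

For every kernel that is invariant under a transitive symmetry of the input distribution, and for every sample size and noise level, we prove
$$\varepsilon_{\rm LC}(4n)\le\varepsilon(n)\le\varepsilon_{\rm UC}(n).$$
The upper bound is sharp. The lower bound is false without a constant factor: $\varepsilon(n)/\varepsilon_{\rm LC}(n)$ can be arbitrarily small, and $4$ cannot be replaced by anything below $(1+\sqrt3)/2$. On tori, spheres and Boolean cubes, the same bracket holds for each fixed target under optimal invariant regularization.

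## 1 Introduction

Consider Gaussian process regression with $n$ random inputs, noise variance $\sigma^2$, and a kernel with eigenvalues $\lambda_i$. Its expected error $\varepsilon(n)$, the *learning curve*, involves the inverse of a matrix with dependent entries and can rarely be computed. Sollich (1999) proposed two approximations. Let
$$\psi(m)=\sum_i\frac{\lambda_i}{1+m\lambda_i},$$
$$N_{\rm LC}(m)=\sigma^2m+\sum_i\frac{m\lambda_i}{1+m\lambda_i},\qquad N_{\rm UC}(m)=\sigma^2m+\sum_i\log(1+m\lambda_i).$$
His "lower continuous" and "upper continuous" curves are
$$\varepsilon_{\rm LC}(n)=\psi\big(N_{\rm LC}^{-1}(n)\big),\qquad \varepsilon_{\rm UC}(n)=\psi\big(N_{\rm UC}^{-1}(n)\big).$$
The sum in $N_{\rm LC}$ is the effective dimension, and the sum in $N_{\rm UC}$ is twice an information gain. The standard prediction for kernel ridge regression (Bordelon et al., 2020; Simon et al., 2023) reduces to $\varepsilon_{\rm LC}$ when the kernel and ridge match the target and noise.

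Both curves are derived by averaging a numerator and a denominator separately, a step whose error is not controlled. Even so, in simulations with stationary kernels and uniform inputs they "appear to bracket" the true curve (Sollich and Halees, 2002, Section 3). We call the statement that they do so the *bracketing conjecture*. To our knowledge, it has not been settled.

> *For a stationary kernel with uniform inputs, are the two spectral approximations really bounds on the learning curve?*

**Our Contributions.** We answer this for all *homogeneous* kernels. These include stationary kernels on tori and Boolean cubes and dot-product kernels on spheres.

1. **The upper half is true.** We have $\varepsilon(n)\le\varepsilon_{\rm UC}(n)$, with no constant and no error term (Theorem 1).
2. **The lower half is true up to a factor in the sample size.** We have $\varepsilon(n)\ge\varepsilon_{\rm LC}(4n)$ (Theorem 2).
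3. **The lower half is false without such a factor.** On the cube, $\varepsilon_{\rm LC}(n)$ can exceed $\varepsilon(n)$ by an arbitrary ratio. A constant factor in the sample size is needed even on the circle (Theorems 5 and 6).
4. **The bounds extend beyond the Bayesian setting.** They hold for each fixed target under optimal invariant regularization (Theorem 3). The argument also gives approximation rates for random features without logarithmic oversampling (Theorem 4).

Two remarks place these results.

**Symmetry and optimal regularization.** The approach is related to that of Nakkiran, Venkat, Kakade and Ma (2020), who proved that optimally tuned isotropic ridge regression is monotone in $n$. They use symmetry to reduce the risk to scalar terms, optimize the regularization in closed form, and compare consecutive sample sizes by interlacing. The first two steps resemble our analysis of the update made by a single sample, which tells us how much that sample must help. An eigenvalue comparison like theirs drives the lower bound, and their symmetry argument gives the passage to fixed targets.

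**Finite samples vs asymptotics.** We assume nothing about eigenvalue decay, dimension or the tails of the eigenfunctions. The noise may be zero. Symmetry cannot be dropped (Section 5).

### 1.1 Related Works

Lower bounds on $\varepsilon(n)$ were proved by Micchelli and Wahba (1981), Plaskota (1990), and Opper and Vivarelli (1999). The first two hold for every design, so they do not capture the cost of random sampling. The third is $\psi(n/\sigma^2)$, which vanishes with the noise. The upper bound of Williams and Vivarelli (2000) levels off at order $\sigma^2$. That of Ferrari-Trecate, Williams and Opper (1999) uses a suboptimal linear predictor, as we do, but never decays faster than $1/n$. Sollich and Halees (2002) compare these bounds and find the two approximations closer to the truth.

Modern proofs of the replica formula cover concentrated features (Cheng and Montanari, 2024), dot-product kernels in growing dimension (Xiao et al., 2022), and kernels whose eigenfunctions satisfy concentration conditions (Misiakiewicz and Saeed, 2024). Where they apply they are more precise than our bounds, and they allow mismatched targets. They do not cover arbitrary invariant kernels. Rates are also known for power-law priors (Jin et al., 2022) and for noiseless Sobolev approximation (Krieg and Sonnleitner, 2024).

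Our recursion (2) is the discrete approximation of Sollich (1999). Without noise, it is known to control randomly pivoted Cholesky, which samples *adaptively* from the posterior variance (Chen et al., 2022; Epperly and Moreno, 2023). We show that it controls i.i.d. uniform sampling. The learner we use repeatedly corrects its coefficients by Monte Carlo estimates of the residual, an idea found in Wasilkowski and Woźniakowski (2007) and Krieg (2019).

## 2 Sample-wise Bounds in Gaussian Process Regression

Let $\mu$ be a probability measure and let $K(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$. The $\phi_i$ are real and orthonormal in $L^2(\mu)$, and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are positive and summable.

We call $K$ **homogeneous** if the indices split into finite blocks $B$ such that $\lambda_i$ is constant on each block and
$$\sum_{i\in B}\phi_i(x)^2=|B|\quad\text{for all }x.$$
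This holds whenever $K$ is continuous and a compact group acts transitively while preserving $K$ and $\mu$. Indeed, take the eigenspaces as blocks. The sum does not depend on the choice of orthonormal basis, so it is invariant and hence constant.

The target is $f=\sum_i\theta_i\phi_i$ with independent $\theta_i\sim\mathcal N(0,\lambda_i)$. We observe $y_j=f(x_j)+\xi_j$ for $j\le n$, with independent $x_j\sim\mu$ and $\xi_j\sim\mathcal N(0,\sigma^2)$, where $\sigma\ge0$. The learning curve $\varepsilon(n)$ is the expected squared $L^2(\mu)$ error of the posterior mean. Equivalently, $\varepsilon(n)=\mathbb E\,v(x)$ for a fresh $x\sim\mu$, where the posterior variance is
$$v(x)=\min_{w\in\mathbb R^n}\Big\{\sum_i\lambda_i\Big(\phi_i(x)-\sum_jw_j\phi_i(x_j)\Big)^2+\sigma^2\|w\|^2\Big\}.\tag{1}$$
By (1), $\varepsilon(n)$ is nonincreasing in $n$, nondecreasing in each $\lambda_i$, and nondecreasing and right-continuous in $\sigma^2$.

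The functions $N_{\rm UC}$ and $N_{\rm LC}(m)=m(\sigma^2+\psi(m))$ are continuous and strictly increasing. If $\sigma=0$ and $K$ has finite rank $r$, then $N_{\rm LC}<r$, and we set $\varepsilon_{\rm LC}(t)=0$ for $t\ge r$.

### 2.1 The Upper Bound

**Theorem 1.** *For every homogeneous kernel, every $\sigma\ge0$ and every $n\ge0$,*
$$\varepsilon(n)\le\varepsilon_{\rm UC}(n).$$

The bound is sharp. For $K(x,x')=\mathbf 1\{x=x'\}$ on $J$ equally likely points with $\sigma=0$, we have $\varepsilon(n)=(1-1/J)^n$ and $\varepsilon_{\rm UC}(n)=e^{-n/J}$. Their ratio tends to $1$ as $J\to\infty$ with $n/J$ fixed.

We cannot evaluate the risk of the posterior mean. Instead we find another learner for which Sollich's averaging step is exact.

If $\sigma=0$ and $K$ has rank one, a single sample determines $f$. We exclude this trivial case from now on. Define
$$g_i(0)=\lambda_i,\qquad s_t=\sigma^2+\sum_ig_i(t),\qquad g_i(t+1)=g_i(t)-\frac{g_i(t)^2}{s_t},\tag{2}$$
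and let $b_i(t)=g_i(t)/s_t$. By induction $0<b_i(t)<1$, and $b_i(t)$ is constant on blocks. The learner $\hat f_t=\sum_i\hat\theta_i(t)\phi_i$ starts at zero and updates by
$$\hat\theta_i(t+1)=\hat\theta_i(t)+b_i(t)\,\phi_i(x_{t+1})\big(y_{t+1}-\hat f_t(x_{t+1})\big).\tag{3}$$

**Lemma 1.** *For a homogeneous kernel, every block $B$ and every $t$,*
$$\sum_{i\in B}\mathbb E\big(\theta_i-\hat\theta_i(t)\big)^2=\sum_{i\in B}g_i(t).$$

**Lemma 2.** *For any spectrum, the recursion (2) satisfies:*

*(a) $\sum_ig_i(n)\le\varepsilon_{\rm UC}(n)$.*

*(b) If $N_{\rm UC}(m)\le n\log2$, then $g_i(n)\le\lambda_i/(1+m\lambda_i)$ for every $i$.*

Lemma 2 is deterministic and is proved in Appendix A.1.

*Proof of Lemma 1.* The case $t=0$ is clear. Suppose the claim holds at time $t$ for all blocks. Write $e=\theta-\hat\theta(t)$, $x=x_{t+1}$ and $r=y_{t+1}-\hat f_t(x)$. The new input and noise are independent of $e$, so
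$$\mathbb E[r\phi_i(x)\mid e]=e_i,\qquad \mathbb E\,r^2=\sigma^2+\mathbb E\|e\|^2=s_t.$$
Let $g$ and $b$ be the values of $g_i(t)$ and $b_i(t)$ on $B$. Homogeneity gives
$$\sum_{i\in B}\big(e_i-b\,r\phi_i(x)\big)^2=\sum_{i\in B}e_i^2-2b\sum_{i\in B}e_i\,r\phi_i(x)+b^2|B|\,r^2.$$
No fourth moment of the eigenfunctions remains. The expectation is $|B|(g-2bg+b^2s_t)$. The choice $b=g/s_t$ minimizes this, with value $|B|(g-g^2/s_t)$. ∎

*Proof of Theorem 1.* The posterior mean has no larger risk than $\hat f_n$. By Lemmas 1 and 2(a), $\varepsilon(n)\le\sum_ig_i(n)\le\varepsilon_{\rm UC}(n)$. ∎

### 2.2 The Lower Bound

**Theorem 2.** *For every homogeneous kernel, every $\sigma\ge0$ and every $n\ge0$,*
$$\varepsilon(n)\ge\varepsilon_{\rm LC}(4n).$$

We compare the problem with a more strongly regularized one. For now, assume that $K$ has finite rank and $\sigma>0$. Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Phi_{ji}=\phi_i(x_j)$. Then
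$$\varepsilon(n)=\mathbb E\operatorname{tr}G,\qquad G=(\Lambda^{-1}+\Phi^\top\Phi/\sigma^2)^{-1}.$$
Fix $m>0$, and define
$$\Gamma=(\Lambda^{-1}+mI)^{-1},\qquad H=(G^{-1}+mI)^{-1},$$
$$s=\sigma^2+\operatorname{tr}\Gamma,\qquad Q=\operatorname{tr}\Gamma^2,\qquad \Delta=\operatorname{tr}\Gamma-\operatorname{tr}H.$$
Thus $\operatorname{tr}\Gamma=\psi(m)$, and $\Delta$ is the variance that the sample removes under the prior covariance $\Gamma$.

**Lemma 3.** *For every sample, $\operatorname{tr}G\ge\psi(m)+mQ-\frac94\Delta$.*

**Lemma 4.** *If $K$ is homogeneous and $4n\le ms$, then $\mathbb E\Delta\le\frac5{12}mQ$.*

*Proof of Lemma 3.* Let $z_i$ and $u_i$ be the ordered eigenvalues of $mH$ and $m\Gamma$. Since $H\preceq\Gamma\prec I/m$, we have $0<z_i\le u_i<1$. The eigenvalues of $mG$ are $z_i/(1-z_i)$. We claim that for $0<z<1$ and $z\le u\le1$,
$$\frac z{1-z}\ge u+u^2-\frac94(u-z).$$
The right side is convex in $u$, so it suffices to check the endpoints. At $u=z$ the claim is $z/(1-z)\ge z+z^2$, which is clear. At $u=1$ it is $\frac1{1-z}+\frac94(1-z)\ge3$, which is the AM–GM inequality. Sum over $i$ and divide by $m$. ∎

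*Proof of Lemma 4.* By the Woodbury identity, $\Delta=\operatorname{tr}(A^{-1}W)$, where
$$A=\Phi\Gamma\Phi^\top+\sigma^2I,\qquad W=\Phi\Gamma^2\Phi^\top\preceq A/m.$$
Write the eigenvalues of $A$ as $sa_k$, and let $w_k$ be the diagonal entries of $W$ in the corresponding orthonormal eigenbasis. Then $0\le w_k/(sa_k)\le1/m$. Also $1-\frac43a\le\frac43(1-a)^2$, because the difference is $(1-2a)^2/3$. Hence
$$\frac{w_k}{sa_k}=\frac{4w_k}{3s}+\frac{w_k}{sa_k}\Big(1-\frac43a_k\Big)\le\frac43\Big(\frac{w_k}s+\frac{(1-a_k)^2}m\Big).$$
Summing over $k$ gives
$$\Delta\le\frac43\Big(\frac{\operatorname{tr}W}s+\frac{\|A-sI\|_F^2}{ms^2}\Big).$$
By homogeneity, every diagonal entry of $A$ equals $s$. By orthonormality, every off-diagonal entry has second moment $Q$, and $\mathbb E\operatorname{tr}W=nQ$. Since $n/s\le m/4$, we get $\mathbb E\Delta\le\frac43(\frac14+\frac1{16})mQ=\frac5{12}mQ$. ∎

*Proof of Theorem 2.* The cases $n=0$ and $\varepsilon_{\rm LC}(4n)=0$ are trivial. It therefore suffices to show that, for $m>0$,
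$$4n\le m(\sigma^2+\psi(m))\quad\Longrightarrow\quad\varepsilon(n)\ge\psi(m).$$
For finite rank and $\sigma>0$, this follows from Lemmas 3 and 4, since $\frac94\cdot\frac5{12}<1$.

In general, fix $\eta>0$. Keep finitely many blocks, enough that $\psi(m)$ drops by at most $\eta$, and raise the noise variance to $\sigma^2+\eta$. The hypothesis still holds, so the modified problem has error at least $\psi(m)-\eta$. By (1), so does the original kernel with noise variance $\sigma^2+\eta$. Let $\eta\downarrow0$. ∎

As an example, let $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. For $m\ge1$, both $N_{\rm LC}(m)$ and $N_{\rm UC}(m)$ have order $\sigma^2m+m^{1/\alpha}$, and $\psi(m)\asymp m^{1/\alpha-1}$. Every homogeneous kernel with this spectrum therefore satisfies
$$\varepsilon(n)\asymp\min\big\{1,\ n^{1-\alpha}+(\sigma^2/n)^{1-1/\alpha}\big\},$$
uniformly in $n\ge1$ and $\sigma\ge0$. This confirms the crossover between two power laws predicted by Sollich and Halees (2002, Section 2), with no logarithmic loss.

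### 2.3 Fixed Targets

Let $\mu$ be uniform on a torus, a sphere or a Boolean cube, acted on by translations, orthogonal maps or sign flips. In each case $L^2(\mu)=\bigoplus_kV_k$, where the $V_k$ are pairwise non-isomorphic irreducible real representations. Let $P_k$ be the projection onto $V_k$. By Schur's lemma, every bounded invariant quadratic form can be written as
$$f\mapsto\sum_k\beta_k\|P_kf\|^2.\tag{4}$$

Fix a deterministic target $f\in L^2(\mu)$. Let $K_f$ be the invariant kernel with eigenvalue $\|P_kf\|^2/\dim V_k$ on $V_k$. It is continuous because its expansion converges uniformly. Let $R_n(f;K,\rho)$ be the expected squared $L^2$ error of kernel ridge regression with kernel $K$ and unnormalized ridge $\rho$. Define $R_n^{\rm opt}(f)$ as its infimum over continuous invariant kernels $K$ and $\rho>0$.

**Theorem 3.** *For every nonzero $f\in L^2(\mu)$, $R_n^{\rm opt}(f)$ equals the learning curve of $K_f$. Hence, with the spectrum of $K_f$,*
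$$\varepsilon_{\rm LC}(4n)\le R_n^{\rm opt}(f)\le\varepsilon_{\rm UC}(n).$$

*Proof.* For fixed $K$ and $\rho$, the predictor is linear in the responses, has bounded weights, and commutes with the group. Its risk is thus a bounded invariant quadratic form in $f$ plus a noise term that does not depend on $f$.

By (4), this risk equals the average risk under the Gaussian prior with kernel $K_f$. It is therefore at least $\varepsilon(n)$. If $\sigma>0$, equality holds at $K=K_f$ and $\rho=\sigma^2$. If $\sigma=0$, then $R_n(f;K_f,\rho)$ is at most the learning curve with noise variance $\rho$, which tends to $\varepsilon(n)$ as $\rho\downarrow0$. ∎

As in Nakkiran et al. (2020), the tuning here is that of an oracle: it depends on the target.

## 3 Model-wise Bounds for Random Features

The same recursion controls approximation error as a function of width. Let $h:[-1,1]\to\mathbb R$ be a continuous activation and let $h_w(x)=h(w\cdot x)$ on the unit sphere. The Funk–Hecke formula gives $h_w=\sum_i\alpha_i\phi_i(w)\phi_i$ in a basis of spherical harmonics, where $\alpha_i$ depends only on the degree. Put $\lambda_i=\alpha_i^2$. Let $S_n$ be the span of $h_{w_1},\dots,h_{w_n}$ for i.i.d. uniform $w_j$.

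**Theorem 4.** *If $n\ge\sum_i\log_2(1+m\lambda_i)$, then for every $f\in L^2$,*
$$\mathbb E\operatorname{dist}(f,S_n)^2\le\sum_i\frac{\langle f,\phi_i\rangle^2}{1+m\lambda_i}.$$

*Proof.* The left side has the form (4), with every $\beta_k\le1$. This handles the degrees with eigenvalue zero. The rank-one case, where $h$ is constant, is immediate.

Otherwise, let $\zeta_i$ be independent standard Gaussians. The process $F(w)=\sum_i\alpha_i\zeta_i\phi_i(w)$ has a homogeneous kernel. Given the noiseless values $F(w_1),\dots,F(w_n)$, the posterior variance of the coefficient $\alpha_i\zeta_i$ is $\lambda_i\operatorname{dist}(\phi_i,S_n)^2$. Its expectation is at most the error of learner (3) on that coefficient. Sum over the block of degree $k$, with eigenvalue $\lambda>0$. Lemmas 1 and 2(b) give $\lambda\beta_k\le\lambda/(1+m\lambda)$. ∎

If $\lambda_i=O(i^{-\alpha})$ with $\alpha>1$, we may take $m\asymp n^\alpha$. Each $f$ in the unit ball of the associated reproducing kernel Hilbert space then has expected squared error $O(n^{-\alpha})$. The general bound of Bach (2017) gives $(n/\log n)^{-\alpha}$. That bound holds with high probability and controls the output weights, which ours does not.

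## 4 Counterexamples to Bracketing

Since $\varepsilon_{\rm LC}$ treats $n$ as continuous, the lower half of the conjecture should be allowed a shift of a few samples. For example, a constant kernel with noise has $\varepsilon_{\rm LC}(n+1)<\varepsilon(n)<\varepsilon_{\rm LC}(n)$. We show that the lower half fails even if a small constant fraction of extra samples is allowed.

### 4.1 The Boolean Cube

The formula $\varepsilon_{\rm LC}$ treats the unlearned part of the target as independent noise. If that part takes the same value at two inputs, however, subtracting their responses cancels it exactly.

**Theorem 5.** *Consider stationary kernels on Boolean cubes, with uniform inputs and $\sigma=0$.*

1. *For every $\eta>0$, there are kernels and arbitrarily large $n$ with $\varepsilon(n)<\eta\,\varepsilon_{\rm LC}(n)$.*
2. *For every $1\le C<(1+\sqrt3)/2$, there are kernels and arbitrarily large $n$ with $\varepsilon(n)<\varepsilon_{\rm LC}(Cn)$.*

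*Proof.* Fix $a>0$ and $0<\delta<\delta_a:=a-1+e^{-a}$. Let $J=2^r\to\infty$, $n=\lfloor aJ\rfloor$ and $d=\lfloor\delta J\rfloor$. On $\{\pm1\}^r\times\{\pm1\}^d$, take
$$K\big((u,z),(u',z')\big)=\mathbf 1\{u=u'\}+J^{-1/2}\,z\cdot z'.$$
The eigenvalues are $1/J$ with multiplicity $J$ and $J^{-1/2}$ with multiplicity $d$. The target has the form $f_0(u)+\beta\cdot z$.

*The true curve.* Call a sample a repeat if its $u$ has appeared earlier. The number of repeats has mean $(\delta_a+o(1))J$. Its variance is at most $n$ by the Efron–Stein inequality. So for some $c>0$, there are at least $d+cJ$ repeats with probability $1-O(1/J)$.

Each repeat reveals $\beta\cdot(z-z')$, where $z'$ belongs to the first sample with the same $u$. Condition on all the $u$'s and on these first samples. The differences $z-z'$ are then independent. An affine subspace of codimension $i$ contains at most a fraction $2^{-i}$ of the cube, since some $d-i$ coordinates determine its points (cf. Odlyzko, 1988).

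Expose the differences in order. The expected number that land in the current span while that span is proper is at most $\sum_{i\ge1}(2^i-1)^{-1}<2$. If $d+cJ$ differences fail to span $\mathbb R^d$, at least $cJ$ of them land in this way. By Markov's inequality, the differences span $\mathbb R^d$ with probability $1-O(1/J)$.

When they do, $\beta$ is determined, and so is $f_0(u)$ for every observed $u$. When they do not, we use $v\le1+\delta\sqrt J$. Therefore
$$\varepsilon(n)\le(1-1/J)^n+O(J^{-1/2})\longrightarrow e^{-a}.$$

*The approximation.* For fixed $\kappa>0$, we have $N_{\rm LC}(\kappa J)/J\to\delta+\kappa/(1+\kappa)$. Since $\sigma=0$, we also have $\varepsilon_{\rm LC}(t)=t/N_{\rm LC}^{-1}(t)$. So whenever $0<Ca-\delta<1$,
$$\varepsilon_{\rm LC}(Cn)\longrightarrow\frac{Ca}{Ca-\delta}-Ca.\tag{5}$$

For part 1, take $C=1$ and $a>1/\eta$. As $\delta\uparrow\delta_a$, the limit in (5) tends to $ae^{-a}/(1-e^{-a})$, which exceeds $e^{-a}/\eta$.

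For part 2, take $a$ small and $\delta=a^2/2-a^3<\delta_a$. The limit in (5) is $1-(C-\frac1{2C})a+O(a^2)$. This exceeds $e^{-a}$ for small $a$ if $C-\frac1{2C}<1$, that is, if $C<(1+\sqrt3)/2$. ∎

### 4.2 The Circle

Nearby inputs produce a partial cancellation. The failure therefore persists with continuous inputs and noisy responses, as in Sollich's simulations.

**Theorem 6.** *There is an absolute constant $C_0>1$ with the following property. For every large $n$, some continuous stationary kernel on the circle, with uniform inputs and $\sigma=1$, satisfies $\varepsilon(n)<\varepsilon_{\rm LC}(C_0n)$.*

The proof is in Appendix A.2.

## 5 Towards Bracketing with General Inputs

Neither bound survives for arbitrary input distributions. Take $K(x,x')=\mathbf 1\{x=x'\}$ and $\sigma=0$ on points of masses $p_i$. Then $\lambda_i=p_i$ and $\varepsilon(n)=\sum_ip_i(1-p_i)^n$. (Sollich and Halees also use a solvable model to exhibit limits of spectral bounds.)

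- With masses $0.9$ and $0.1$, we have $N_{\rm UC}(m)\le2\log(1+m)$ and $\psi(m)\le2/m$. Thus $\varepsilon_{\rm UC}(n)\le2/(e^{n/2}-1)$, which is eventually below $0.1\cdot0.9^n\le\varepsilon(n)$.
- Take one mass $1/2$ and split the rest into ever more equal parts. In the limit, $\varepsilon(n)=\frac12+2^{-n-1}$, while $\varepsilon_{\rm LC}(Cn)\ge\frac12+\frac1{2+2Cn}$. So no constant $C$ works in Theorem 2.

The upper bound can be restored by choosing the training distributions in advance.

**Theorem 7.** *Let $K$ be any kernel as in Section 2, homogeneous or not. For every $n$ and $\sigma\ge0$ there are densities $q_1,\dots,q_n$, depending only on $K,\mu,\sigma,n$, with the following property. If the inputs $x_t\sim q_t\,d\mu$ are drawn independently, the expected squared $L^2(\mu)$ error of the posterior mean is at most $\varepsilon_{\rm UC}(n)$.*

The proof is in Appendix A.3.

## 6 Discussion and Conclusion

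The upper half of the bracketing conjecture is true, and the lower half is true only after a constant change in sample size. For every homogeneous kernel, $\lceil N_{\rm UC}(m)\rceil$ samples suffice to reach error $\psi(m)$, and $N_{\rm LC}(m)/4$ are necessary. The spectrum thus determines the sample complexity up to a constant whenever information gain and effective dimension are comparable.

**Open Questions.** We have not found the best constant in Theorem 2, which lies between $(1+\sqrt3)/2$ and $4$. Also, Theorem 3 tunes the whole invariant regularizer. It would be useful to know which bounds remain when the kernel is fixed and only the ridge is tuned.

## A Appendix

### A.1 Analysis of the Recursion

*Proof of Lemma 2.* The recursion gives $1/g_i(t+1)=1/g_i(t)+1/(s_t-g_i(t))$. Hence
$$\frac1{g_i(n)}=\frac1{\lambda_i}+M_i(n),\qquad M_i(n):=\sum_{t<n}\frac1{s_t-g_i(t)}\ \ge\ M(n):=\sum_{t<n}\frac1{s_t}.\tag{6}$$
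We will also use the identity $\sigma^2/s_t+\sum_ib_i(t)=1$.

**(a)** Let $m=N_{\rm UC}^{-1}(n)$ and $g_i^*=\lambda_i/(1+m\lambda_i)$. If $M(n)\ge m$, then (6) gives $g_i(n)\le g_i^*$ for all $i$, and we are done. So assume $M(n)<m$.

Use $b\le-\log(1-b)$ in the identity and sum over $t<n$. This gives the first relation below, and the definition of $m$ gives the second:
$$n\le\sigma^2M(n)+\sum_i\log\frac{\lambda_i}{g_i(n)},\qquad n=\sigma^2m+\sum_i\log\frac{\lambda_i}{g_i^*}.$$
Both series converge absolutely. With $\ell_i=\log(g_i(n)/g_i^*)$, subtracting gives $\sum_i\ell_i\le0$.

For $i\ne j$ we have
$$g_i(t+1)-g_j(t+1)=\big(g_i(t)-g_j(t)\big)\big(1-b_i(t)-b_j(t)\big),$$
and the last factor is nonnegative. So $g_i(t)$ is nonincreasing in $i$ at all times, and hence so is $M_i(n)$. Now $\ell_i>0$ exactly when $M_i(n)<m$, so these indices form a final segment.

Let $\bar g$ be the largest value of $g_i(n)$ on that segment, or $0$ if it is empty. Then $(g_i(n)-\bar g)\ell_i\le0$ for every $i$. Since $x-y\le x\log(x/y)$ for $x,y>0$,
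$$\sum_i\big(g_i(n)-g_i^*\big)\le\sum_ig_i(n)\ell_i\le\bar g\sum_i\ell_i\le0.$$

**(b)** By (6), $\lambda_i/(1+M(t)\lambda_i)\ge g_i(t)$. Therefore
$$\begin{aligned}N_{\rm UC}(M(t+1))-N_{\rm UC}(M(t))&=\frac{\sigma^2}{s_t}+\sum_i\log\Big(1+\frac{\lambda_i}{s_t(1+M(t)\lambda_i)}\Big)\\&\ge\frac{\sigma^2}{s_t}+\sum_i\log\big(1+b_i(t)\big)\ge\log2.\end{aligned}$$
The last step uses $\log(1+b)\ge b\log2$ on $[0,1]$. Thus $N_{\rm UC}(M(n))\ge n\log2$, so $M(n)\ge m$, and (6) finishes the proof. ∎

### A.2 The Counterexample on the Circle

*Proof of Theorem 6.* We first work on the torus $(\mathbb R/\mathbb Z)^{1+n}$, with points $x=(u,z_1,\dots,z_n)$. Fix a small $a\in(0,1/20]$ and let $n$ be large. Let $k(u)=(1-n|u|/a)_+$, where $|u|$ is the distance to $0$. This is a multiple of the autocorrelation of an interval's indicator, so it is positive definite. Set $\lambda=1/(4n)$ and
$$K(x,x')=k(u-u')+2\lambda\sum_{l=1}^n\cos2\pi(z_l-z_l').$$
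The eigenvalues are the Fourier coefficients $\hat k(j)$, together with $\lambda$ repeated $2n$ times. We have
$$K(x,x)=\tfrac32,\qquad \int k=\frac an,\qquad \int k^2=\frac{2a}{3n},\qquad n\sum_i\lambda_i^2=\frac18+\frac{2a}3.$$
Let $A=(K(x_i,x_j))_{i,j\le n}+I$ and $\tilde m=\mathbb E\operatorname{tr}A^{-1}$. Write $\bar\varepsilon=\varepsilon(n-1)$.

**Step 1: a gap in Jensen's inequality.** Let $v\in[0,\frac32]$ be the posterior variance at $x_n$ given the other $n-1$ samples. The Schur complement formula gives $\tilde m=n\,\mathbb E(1+v)^{-1}$, so $2n/5\le\tilde m\le n$.

Because the noise variance is $1$, we have $v\ge\frac32-\sum_{j<n}K(x_n,x_j)^2$. Hence $\mathbb Ev\ge\frac32-0.175$.

On the other hand, suppose $K(x_n,x_j)\ge\frac34$ for some $j<n$. Conditioning on that sample alone gives $v\le\frac32-\frac{9/16}{5/2}=\frac32-0.225$. For each $j$, the term $k$ is at least $\frac34$ with probability $a/(2n)$. Independently, the cosine sum is nonnegative with probability at least $\frac12$. So some such $j$ exists with probability at least $1-(1-\frac a{4n})^{n-1}\ge a/5$.

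It follows that $\operatorname{Var}v\ge a/2000$. The function $1/(1+v)$ is strongly convex on $[0,\frac32]$, so for an absolute constant $c>0$,
$$\tilde m\ge(1+ca)\,\frac n{1+\bar\varepsilon}.\tag{7}$$

**Step 2: the error is at most about $\psi(\tilde m)$.** Let $Z_l$ be the $n\times2$ matrix of the features $\sqrt2\cos2\pi z_l$ and $\sqrt2\sin2\pi z_l$ on the sample. Let $W_{ij}=(k*k)(u_i-u_j)$. Integrating the posterior variance over the test point gives
$$\tfrac32-\varepsilon(n)=\mathbb E\operatorname{tr}(A^{-1}W)+\lambda^2\sum_{l=1}^n\mathbb E\operatorname{tr}(Z_l^\top A^{-1}Z_l).\tag{8}$$

The entries of $A^{-1}$ are at most $1$ in absolute value. The off-diagonal entries of $W$ are nonnegative with mean $(a/n)^2$, and its diagonal entries equal $\sum_j\hat k(j)^2$. Hence
$$\mathbb E\operatorname{tr}(A^{-1}W)\ge\tilde m\sum_j\hat k(j)^2-a^2\ge\sum_j\frac{\tilde m\,\hat k(j)^2}{1+\tilde m\,\hat k(j)}-a^2.$$

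For the second term of (8), let $A_l=A-\lambda Z_lZ_l^\top\succeq I$, which is independent of $Z_l$. With $P=Z_l^\top A_l^{-1}Z_l$, the Woodbury identity gives $Z_l^\top A^{-1}Z_l=P(I+\lambda P)^{-1}$. Three facts show that $\mathbb E\|P-\tilde mI\|=O(\sqrt n)$:

- The rows of $Z_l$ are independent, bounded and centered, with identity covariance. Given $A_l$, the matrix $P$ therefore has mean $(\operatorname{tr}A_l^{-1})I$, and its entries have variance $O(\|A_l^{-1}\|_F^2)=O(n)$.
- If two matrices are both $\succeq I$ and differ by rank at most two, the traces of their inverses differ by at most $2$. In particular, $|\operatorname{tr}A_l^{-1}-\operatorname{tr}A^{-1}|\le2$.
- Resampling one input also changes $A$ by rank at most two. The Efron–Stein inequality then gives $\operatorname{Var}(\operatorname{tr}A^{-1})=O(n)$.

The map $p\mapsto p/(1+\lambda p)$ is $1$-Lipschitz on $[0,\infty)$. So the second term of (8) equals $2n\,\tilde m\lambda^2/(1+\tilde m\lambda)+O(n^{-1/2})$. Combining the two terms,
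$$\varepsilon(n)\le\psi(\tilde m)+a^2+O(n^{-1/2}).$$

The same bound holds for $\bar\varepsilon$. Indeed, with unit noise, one more sample lowers the expected error by at most the expected squared Hilbert–Schmidt norm of the posterior covariance. That covariance is dominated by the prior, so $0\le\bar\varepsilon-\varepsilon(n)\le\sum_i\lambda_i^2=O(1/n)$.

**Step 3: comparison with $\varepsilon_{\rm LC}$.** On $[0,n]$ we have $-\psi'\ge2n\lambda^2/(1+n\lambda)^2=2/(25n)$. For large $n$, using $n\le\frac52\tilde m$,
$$\bar\varepsilon\le\psi(\tilde m)+2a^2\le\psi(\tilde m-25a^2n)\le\psi\big((1-63a^2)\tilde m\big).$$
Choose $a$ so that $C_1=(1+ca)(1-63a^2)>1$, and put $m'=C_1n/(1+\bar\varepsilon)$. By (7), $\bar\varepsilon\le\psi(m')$. Hence $N_{\rm LC}(m')=m'(1+\psi(m'))\ge C_1n$, and so
$$\frac{C_1n}{1+\bar\varepsilon}=m'\ge N_{\rm LC}^{-1}(C_1n)=\frac{C_1n}{1+\varepsilon_{\rm LC}(C_1n)}.$$
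Thus $\varepsilon(n)\le\bar\varepsilon\le\varepsilon_{\rm LC}(C_1n)<\varepsilon_{\rm LC}(C_0n)$ for any fixed $C_0\in(1,C_1)$.

**Step 4: passing to the circle.** Fix $n$. For an integer $L\ge2$, pull $K$ back along $u\mapsto(u,Lu,L^2u,\dots,L^nu)$. This gives a continuous stationary kernel on the circle.

As $L\to\infty$, the image of the uniform measure converges weakly to the uniform measure on the torus, because each fixed nontrivial character eventually has mean zero. The posterior variance is a bounded continuous function of the inputs. So the learning curve at $n$ converges to its value on the torus.

In the spectrum, the pair $\lambda,\hat k(j)$ is replaced by $\lambda+\hat k(j)$ at each frequency $j=\pm L^l$. This changes $\psi$ by at most $2\sum_{l=1}^n\hat k(L^l)$, which tends to $0$ and does not depend on $m$. So $\varepsilon_{\rm LC}(C_0n)$ converges too, and the strict inequality holds for large $L$. ∎

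### A.3 General Inputs

*Proof of Theorem 7.* If $\sigma=0$ and $K$ has rank one, take $q_t=\phi_1^2$. Otherwise, use the recursion (2) and define weights backwards in time:
$$\omega_i(n)=1,\qquad D_t=\sum_l\omega_l(t+1)b_l(t)^2,\qquad \omega_i(t)=\omega_i(t+1)\big(1-2b_i(t)\big)+D_t.$$
The weights are bounded. They are positive because $\omega_i(t)\ge\omega_i(t+1)(1-b_i(t))^2$. Define the densities
$$q_{t+1}(x)=\frac1{D_t}\sum_i\omega_i(t+1)\,b_i(t)^2\,\phi_i(x)^2.$$

Run learner (3) with $\phi_i(x_{t+1})$ replaced by $\phi_i(x_{t+1})/q_{t+1}(x_{t+1})$. Let $e(t)=\theta-\hat\theta(t)$, and let $r$ be the residual on the new sample. All the $\phi_i$ vanish where $q_{t+1}$ does, so $\mathbb E[r\phi_i/q_{t+1}\mid e(t)]=e_i(t)$. The quadratic term of the weighted error is $D_tr^2/q_{t+1}$, whose conditional mean is at most $D_t(\|e(t)\|^2+\sigma^2)$. Therefore
$$\mathbb E\sum_i\omega_i(t+1)e_i(t+1)^2\le\mathbb E\sum_i\omega_i(t)e_i(t)^2+\sigma^2D_t.$$

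Since $g_i(t+1)=(1-2b_i(t))g_i(t)+b_i(t)^2s_t$, the sequence $\sum_i\omega_i(t)g_i(t)$ satisfies the same relation with equality. The two sequences agree at $t=0$, so $\mathbb E\|e(n)\|^2\le\sum_ig_i(n)$. Lemma 2(a) and the optimality of the posterior mean complete the proof. ∎
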